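# How Much of the Top Is Sufficient for Ranking?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-k learning to rank labels only the head of each list. Lan, Niu, Guo and Cheng supported this practice by bounding (1−NDCG@k), query by query, with a multiple of the top-k losses of Ranking SVM, RankBoost, RankNet and ListMLE. We strengthen their theorem in three ways. First, we find the optimal multiple, which is more than five times smaller on lists of at least five documents. Second, we extend the inequality to unseen queries. For any class of pairwise VC dimension $d$, any noise and $N$ training queries, it holds for a bagged ranker up to a factor $1+\varepsilon$ and an additive $O_\varepsilon(d/N)$ that depends on neither $k$ nor the list length. Third, we allow labels of depth $m<k$ and determine what this costs. Matching lower bounds show that, on noiseless data, full-order labels improve the minimax error by at most an absolute constant factor, and that depth $\min\{k,\log_2(N/d)\}$ is already sufficient.

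**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval models

**General Terms:** Algorithms, Theory

**Keywords:** Learning to Rank, Top-k, NDCG, Bagging, Minimax Error

## 1. INTRODUCTION

A learning to rank system is trained by minimizing a loss on labeled queries, and it is judged on new queries by a measure such as NDCG. Ordering every document of a training query is expensive, so top-k learning to rank [13] asks assessors to order only the best $k$.

Lan et al. [10] asked whether this is sufficient. For three pairwise losses and the loss of ListMLE, they showed that

$$1-\mathrm{NDCG@}k\le (G_1/Z)\,L_k. \tag{1}$$

Here $L_k$ is the top-k loss, $G_1$ is the largest gain and $Z$ is the ideal DCG. Since $L_k$ is at most the full-order loss, it gives the tighter bound.

Inequality (1) leaves three questions open. Is its constant the right one? Does a small training loss give a small test error? Could full-order labels allow faster learning, or could even fewer labels do?

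Our main result, Theorem 2, addresses these together. For $k\ge3$ and labels of any depth $m\ge3$, a bagged version of each of the four algorithms satisfies

$$\mathbb E[1-\mathrm{NDCG@}k]\le(1+\varepsilon)\,\kappa\cdot(\text{training loss})+O\!\Big(\frac{d\ln(2/\varepsilon)}{\varepsilon N}\Big)+\tau_m .$$

On long lists $\kappa\approx0.1845\,G_1/Z$. The term $\tau_m$ is explicit, is at most $2^{-m}$, and vanishes for $m\ge k$. For a class with one function, the theorem reduces to (1) with the optimal constant. No learner can avoid a term of order $d/N$, even with full-order labels. No learner with top-m labels can reduce $\tau_m$ by more than half.

Section 2 reviews earlier work, and Section 3 defines the losses and algorithms. Section 4 contains the theorems and proofs, and Section 5 concludes.

## 2. BACKGROUNDS

### 2.1 Losses and Ranking Measures

Chen et al. [5] bounded NDCG error by an *essential loss*, which charges each document that is overtaken by a worse one. Inequality (1) is a top-k form of their bound. The SLAM losses of Chaudhuri and Tewari [4] use the same position weights. LambdaLoss [16] and its top-k version [9] obtain finer bounds for reweighted pairwise losses, using products of gain differences and discount differences. Such products also drive our Theorem 1. To our knowledge, the optimal constant for the four losses of [10] has not been determined before.

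Xia et al. [17] studied top-k consistency for the permutation-level 0–1 loss. Guarantees that do not grow with the list length are known for linear functions under margin or norm assumptions [4, 15]. We assume only a finite pairwise VC dimension.

### 2.2 Bagging and Aggregation

Bagging is due to Breiman [3]. Montasser [12] gave a leave-one-out analysis of bagging for adversarially robust classification, and Hanneke and Shaeiri [8] obtained optimal rates for that problem. We borrow their central idea: fix a witness for each leave-one-out failure, then apply VC theory to the witnesses alone. In particular, the noiseless upper bound in Theorem 4 is their argument applied to document pairs.

With noise, ranking raises two further difficulties. Pairwise majorities need not form a ranking, and both voting and removing cycles lose constant factors. Sorting by the number of wins, for example, loses a factor of two for AUC [2]. Algorithm 1 and Lemma 3 are designed to avoid these losses.

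## 3. RANKING ALGORITHMS

A query consists of $n\ge2$ documents, given in some input order, and a ground-truth ranking. The length $n$ may vary between queries and need not be bounded. In the analysis we name documents by their true positions $1,\dots,n$. The *top-m label* reveals documents $1,\dots,m$ in order, and $m=\infty$ is the full-order setting. All ranges of documents are understood to stop at $n$.

### 3.1 Algorithms in Top-m Setting

A function $f$ gives document $j$ a score $f_j$. It ranks by decreasing score and breaks ties by input order. The pairwise and listwise losses are

$$L_m(f)=\sum_{j\le m}\sum_{l>j}\phi(f_j-f_l)\qquad\text{and}\qquad L_m(f)=\sum_{j\le m}\log_2\sum_{l\ge j}e^{f_l-f_j}.$$

Here $\phi(v)$ is $(1-v)_+$ for Ranking SVM, $e^{-v}$ for RankBoost and $\log_2(1+e^{-v})$ for RankNet. Using base 2 absorbs the factor $1/\ln2$ that appears in [10] for ListMLE. From now on $L_m$ is any one of these four losses.

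A *base learner* is any deterministic map from finite sequences of top-m labeled queries, including the empty sequence, to a class $\mathcal F$ of scoring functions.

### 3.2 Bagged Algorithms

Keep each training query independently with probability $1/2$, run the base learner, and rank the test list with the result. We call the distribution $\mu$ of this ranking the *bag*.

One document *beats* another if it is ranked higher with $\mu$-probability above $1/2$. The *Copeland order* $\rho$ sorts the documents by increasing number of defeats. Ties in both definitions are broken by input order.

**Algorithm 1: Shortlist Bagging**, with parameter $\eta\in(0,1/4]$.

1. Set $J=\lceil\log_2(11/\eta^2)\rceil$, $H=2^{22}-1$ and $s=2(J+H)$.
2. Let $M$ be the first $\min\{s,n\}$ documents of $\rho$, and let $p=\min\{m,|M|\}$.
3. Check whether, with $\mu$-probability at least $1-\eta$, the ranking restricted to $M$ begins with one fixed sequence of $p$ documents. If so, draw $\sigma$ from $\mu$ conditioned on that event. Otherwise draw $\sigma$ from $\mu$.
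4. Output $\hat\sigma$, which lists $M$ in the order $\sigma$ and then the other documents in the order $\rho$.

We have not tried to make $s$ small, since it enters the bounds only through $\ln s$.

## 4. THEORETICAL ANALYSIS

### 4.1 Problem Formalization

We use NDCG@k as defined in [10, Eqs. (9) and (15)], with $k\ge3$. Other conventions are treated in Section 4.2.4. The gains are $G_j=2^{n-j}-1$ for $j\le k$ and $G_j=0$ for $j>k$. The discounts are $D_r=1/\log_2(1+r)$, and $Z=\sum_jG_jD_j$. If a ranking $\sigma$ puts document $j$ at rank $r_j$, its error is

$$\mathcal E(\sigma)=1-\mathrm{NDCG@}k=\frac1Z\sum_jG_j(D_j-D_{r_j})\in[0,1].$$

Put $\delta_r=D_r-D_{r+1}$, which is decreasing in $r$, and define

$$\kappa=\frac{(G_1-G_2)\,\delta_1}{Z},\qquad \tau_m=\frac1Z\sum_{j>m}G_j\,(D_j-D_{n+m+1-j}).$$

Thus $\kappa$ is the error caused by exchanging the best two documents. By the rearrangement inequality, $\tau_m$ is the largest error of a ranking that begins with $1,\dots,m$. Since $G_1-G_2=2^{n-2}$, $Z\le2^n$ and $G_{j+m}D_{j+m}\le2^{-m}G_jD_j$, we have

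$$\kappa\ge\delta_1/4>1/11,\qquad \tau_m\le2^{-m},\qquad \tau_m=0\ \text{ for } m\ge k. \tag{2}$$

The *pairwise VC dimension* $d$ of $\mathcal F$ is the VC dimension of the maps $(x,x')\mapsto\mathbf 1[f(x)>f(x')]$ with $f\in\mathcal F$. For linear functions on $\mathbb R^d$ it equals $d$.

The $N\ge1$ training queries and the test query are drawn independently from one arbitrary distribution, under the usual measurability assumptions. To define the training loss, draw queries $z_1,\dots,z_{N+1}$ and a uniformly random set $T\subseteq\{1,\dots,N+1\}$. Let $h_T$ be the output of the base learner on $(z_i)_{i\in T}$. For a loss $\ell$, write

$$\operatorname{Tr}(\ell)=\frac{2}{N+1}\,\mathbb E\sum_{i\in T}\ell(h_T;z_i).$$

If the base learner minimizes the empirical $\ell$, comparison with a fixed $f$ gives $\operatorname{Tr}(\ell)\le\inf_{f\in\mathcal F}\mathbb E\,\ell(f;z)$. If the minimum is not attained, approximate minimization gives this up to an arbitrarily small term.

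### 4.2 Theoretical Results

#### 4.2.1 Logarithmic Kendall's Tau

Write $l\succ_\sigma j$ if $\sigma$ ranks $l$ above $j$. Let $c_j(\sigma)=\#\{l>j:l\succ_\sigma j\}$, the Lehmer code of the rank vector, and let $\psi(c)=\log_2(1+c)$. The *Logarithmic Kendall's Tau* (LKT) is

$$\Lambda_m(\sigma)=\sum_{j\le m}\psi(c_j(\sigma)).$$

**LEMMA 1.** *If $\sigma$ is the ranking given by $f$, then $\Lambda_m(\sigma)\le L_m(f)$.*

**PROOF.** At least $c_j$ documents $l>j$ have $f_l\ge f_j$. So the $j$-th term of a pairwise loss is at least $c_j\ge\psi(c_j)$. The $j$-th term of the listwise loss is at least $\log_2(1+c_j)$. □

The logarithm is needed. The Weighted Kendall's Tau of [10] is linear in $c_j$, and its comparison with ListMLE [10, Eq. (18)] fails as stated. For $k=1$, $n=3$ and nearly equal scores with document 1 last, it would give $2\le\log_23$. We do not use that comparison.

#### 4.2.2 LKT: Sharp Upper Bound of Measure Based Error

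**THEOREM 1.** *Let $m\ge3$. Every ranking satisfies $\mathcal E(\sigma)\le\kappa\Lambda_m(\sigma)+\tau_m$. Hence, for each of the four losses and every $f$,*

$$1-\mathrm{NDCG@}k\le\kappa\,L_m(f)+\tau_m .$$

*For every $n$, $k$ and $m$ in this range, including $m=\infty$, neither $\kappa$ nor $\tau_m$ can be decreased.*

**PROOF.** Let $\sigma_j$ list $1,\dots,j$ first and then the other documents in the order $\sigma$. Thus $\sigma_0=\sigma$ and $\mathcal E(\sigma_m)\le\tau_m$.

Let $l_{j,1},l_{j,2},\dots$ be the documents $l>j$ in the order $\sigma$. We obtain $\sigma_{j-1}$ from $\sigma_j$ by moving $j$ down past $l_{j,1},\dots,l_{j,c_j}$. Adding the effects of these adjacent exchanges gives

$$\mathcal E(\sigma_{j-1})-\mathcal E(\sigma_j)=\frac{2^{n-1}}{Z}R_j,\qquad R_j=\sum_{t=1}^{c_j}\frac{G_j-G_{l_{j,t}}}{2^{n-1}}\,\delta_{j+t-1}. \tag{3}$$

Put $a=\delta_1/2=0.18453\ldots$ and $S_j=a\psi(c_j)-R_j$. Since $\kappa=2^{n-1}a/Z$, it suffices to show that $\sum_{j\le m}S_j\ge0$.

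First consider $j\ge2$. For $c\ge1$ we have $\log_2(3+c)\le1+\psi(c)$. Also $1/v\ge0.8-0.16v$ for all $v>0$, and $D_2<0.64$. Therefore

$$D_2-D_{2+c}\le D_2-\frac1{1+\psi(c)}\le0.16\,\psi(c).$$

Each gain coefficient in $R_j$ is at most $2^{1-j}$, and $\delta_{j+t-1}\le\delta_{t+1}$. So $R_j\le0.16\cdot2^{1-j}\psi(c_j)$, which gives

$$S_j\ge0\ \ (j\ge2),\qquad S_2\ge0.104\ \text{ if }c_2>0,\qquad S_3\ge0.144\ \text{ if }c_3>0. \tag{4}$$

Next consider $j=1$. If $c_1=0$ we are done, so assume $c_1\ge1$. The quantity $1-D_{1+c}-a\psi(c)$ equals $0.1845\ldots$ at $c=1$ and $0.2075\ldots$ at $c=2$. For $c\ge3$, put $v=\log_2(2+c)\le\psi(c)+\log_2(5/4)$. The quantity is then at most

$$1-1/v-av+a\log_2(5/4)\le1-2\sqrt a+a\log_2(5/4)<0.201 .$$

Let $\gamma_t=(G_1-G_{l_{1,t}})/2^{n-1}\le1$. We conclude that

$$S_1\ge-0.208+\sum_{t\le c_1}(1-\gamma_t)\,\delta_t .$$

Here $\gamma_t=1/2$ if $l_{1,t}=2$, and $\gamma_t=3/4$ if $l_{1,t}=3$. Using $\delta_1/4>0.092$ and $\delta_2/4>0.032$, we check four cases. When $n=2$, set $c_3=0$.

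1. Suppose $c_2=c_3=0$, so that $l_{1,1}=2$. If $c_1=1$, then $S_1=0$. Otherwise $l_{1,2}=3$, and $S_1\ge-0.208+0.184+0.032>0$.
2. Suppose $c_2=0<c_3$. Then $l_{1,1}=2$, so $S_1+S_3\ge-0.024+0.144>0$.
3. Suppose $c_3=0<c_2$. Then $l_{1,1}=l_{2,1}=3$, so $S_1\ge-0.116$. The first gain coefficient in $R_2$ is $1/4$, whereas (4) allowed $1/2$. Hence $S_2\ge0.104+0.032$ and $S_1+S_2>0$.
4. Suppose $c_2,c_3>0$. Then $S_1+S_2+S_3\ge-0.208+0.104+0.144>0$.

This proves the first inequality, and Lemma 1 gives the second.

For optimality, take scores in the order $1,\dots,m,n,n-1,\dots,m+1$ and let all gaps tend to infinity. The error is $\tau_m$, while $L_m\to0$. Now place document 2 above document 1 by a gap tending to zero. The error becomes $\kappa+\tau_m$, while $L_m\to1$ for all four losses. □

#### 4.2.3 From Training Loss to Test Error

Fix $z_1,\dots,z_{N+1}$. If query $i$ is held out, its bag is the distribution of the ranking by $h_T$, conditioned on $i\notin T$. Let $e_i$ be the resulting error on query $i$, averaged over the algorithm's own randomness. Because the queries are i.i.d.,

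$$\text{expected test error}=\frac1{N+1}\,\mathbb E\sum_ie_i . \tag{5}$$

The next lemma adapts the witness argument of [8, 12] to noisy, real-valued losses. It uses a standard offset exponential-moment bound, as in [11]. A *comparison* is the relative order of one fixed pair of documents.

**LEMMA 2.** *Fix the $N+1$ queries, a set $B$ of their indices, $q\ge1$ and $\beta,\lambda\in(0,1]$. For each $i\in B$, let $u_i:\mathcal F\to[0,2]$ be determined by at most $q$ comparisons, and suppose that $\bar u_i:=\mathbb E_T[u_i(h_T)\mid i\notin T]\ge\beta$. Then*

$$\sum_{i\in B}\bar u_i\le(1+\lambda)^2\cdot2\,\mathbb E_T\sum_{i\in B\cap T}u_i(h_T)+\frac{20d}{\lambda}\ln\frac{55q}{\beta\lambda^2}.$$

The set $B$ and the functions $u_i$ may depend on all the queries, but not on $T$.

**PROOF.** Let $X$ be the left side, and let $Y=2\mathbb E_T\sum_{i\in B\cap T}u_i(h_T)$. For a fixed $v\in[0,2]^B$, put

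$$Q(v)=\sum_{i\in B\setminus T}v_i-(1+\lambda)\sum_{i\in B\cap T}v_i .$$

Take $\theta=\lambda/5$. Since $\cosh x\le e^{x^2/2}$ and $\theta(1+\lambda/2)^2v_i\le\lambda$,

$$\mathbb E_T\,e^{\theta Q(v)}=\prod_{i\in B}e^{-\theta\lambda v_i/2}\cosh\big(\theta(1+\lambda/2)v_i\big)\le1 .$$

Let $\Pi$ be the number of vectors $(u_i(f))_{i\in B}$ with $f\in\mathcal F$. By Jensen's inequality, the expected maximum of $Q$ over these vectors is at most $\theta^{-1}\ln\Pi$. Evaluating at $f=h_T$ gives

$$X\le(1+\lambda)Y+(10/\lambda)\ln\Pi .$$

If $d=0$, then $\Pi=1$ and we are done. Otherwise the vectors are determined by at most $q|B|\le qX/\beta$ comparisons. Sauer's lemma [14] gives $\Pi\le(ew)^d$ with $w=1+qX/(\beta d)$. Apply $\ln(ew)\le w/K+\ln K$ with $K=20q/(\beta\lambda^2)$ to get

$$X\le(1+\lambda)Y+\lambda X/2+(10d/\lambda)\ln(eK).$$

The claim follows from $(1-\lambda/2)^{-1}\le1+\lambda\le2$ and $20e<55$. □

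The loss $\Lambda_m$ involves about $mn$ comparisons. We now show that a bounded number of them accounts for the error of Algorithm 1. Call a pair $(j,l)$ an *upset* if $j\le m$, $j<l$ and $l$ beats $j$. If there is no upset, each $j\le m$ has exactly $j-1$ defeats and every other document has at least $m$. In that case $\rho$ begins with $1,\dots,m$.

**LEMMA 3.** *Let $m\ge3$. For every bag $\mu$ and every ground truth, at least one of the following holds for Algorithm 1.*

*(i) The output satisfies $\mathcal E(\hat\sigma)\le\tau_m$ with probability one.*

*(ii) There is a function $u$ from rankings to $[0,2]$, determined by at most $(s+2)^2$ comparisons, such that*

$$u\le\kappa\Lambda_m,\qquad\bar u:=\mathbb E_\mu u\ge\eta/11,\qquad\mathbb E\,\mathcal E(\hat\sigma)\le(1+3\eta)\,\bar u+\tau_m .$$

**PROOF.** Let $J'=\min\{J,m\}\ge3$.

*Case 1: some document $j\le J'$ is not in $M$.* Then $|M|=s$. Among the $s+1$ documents of $M\cup\{j\}$, one is beaten by at least $s/2$ of the others. Since $j$ follows all of $M$ in $\rho$, it has at least $s/2=J+H$ defeats. So there is a set $V$ of $H$ documents $l>j$ that all beat $j$. Define

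$$u(\sigma)=\frac2H\,\#\{l\in V:l\succ_\sigma j\}.$$

Then $\bar u\ge1\ge\mathcal E(\hat\sigma)$. By concavity, $\psi(c)\ge22c/H$ for $0\le c\le H$. Hence $u\le\psi(c_j)/11\le\kappa\Lambda_m$, and (ii) holds.

*Case 2: $M$ contains $1,\dots,J'$.* Let $V$ consist of $M$ and the two documents of one upset, if an upset exists. Let $c_j^V(\sigma)=\#\{l\in V:l>j,\ l\succ_\sigma j\}$, and define

$$u(\sigma)=\min\Big\{1,\ \kappa\sum_{j\in V,\ j\le m}\psi\big(c_j^V(\sigma)\big)\Big\}\le\kappa\Lambda_m(\sigma).$$

This function is determined by the comparisons inside $V$.

Let $\sigma$ be the ranking drawn in Step 3. For $j\le J'$, only members of $M$ precede $j$ in $\hat\sigma$, so $c_j(\hat\sigma)\le c_j^V(\sigma)$. By (2), $\tau_{J'}\le\tau_m+\eta^2/11$. Theorem 1 at depth $J'$, together with $\mathcal E\le1$, now gives

$$\mathcal E(\hat\sigma)\le u(\sigma)+\tau_m+\eta^2/11 .$$

Step 3 increases probabilities by a factor of at most $1/(1-\eta)$. Therefore

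$$\mathbb E\,\mathcal E(\hat\sigma)\le\frac{\bar u}{1-\eta}+\tau_m+\frac{\eta^2}{11}.$$

If $\bar u\ge\eta/11$, this yields (ii).

Suppose instead that $\bar u<\eta/11$. Every nonzero value of $u$ exceeds $1/11$, so $\mu(u>0)<\eta$. An upset would force $\mu(u>0)\ge1/2$, so there is none. Thus $\rho$ begins with $1,\dots,m$, and $M$ contains $1,\dots,p$.

Every ranking with $u=0$ begins with $1,\dots,p$ when restricted to $M$. Step 3 therefore conditions on this prefix. If $p<m$, then $M=\{1,\dots,p\}$ and the output continues in the order $\rho$. In either event $\hat\sigma$ begins with $1,\dots,m$, and (i) holds. □

**THEOREM 2 (Main Theorem).** *There is an absolute constant $C$ with the following property. Let $k,m\ge3$ and $\varepsilon\in(0,1]$, and let $L_m$ be any of the four losses. For every class of pairwise VC dimension $d$, every base learner and every distribution of queries, Algorithm 1 with $\eta=\varepsilon/8$ has test error*

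$$\mathbb E[1-\mathrm{NDCG@}k]\le(1+\varepsilon)\operatorname{Tr}(\kappa L_m)+\frac{C\,d\ln(2/\varepsilon)}{\varepsilon(N+1)}+\mathbb E\,\tau_m .$$

*If the base learner minimizes the empirical $\kappa L_m$, then $\operatorname{Tr}(\kappa L_m)$ may be replaced by $\inf_{f\in\mathcal F}\mathbb E[\kappa L_m(f)]$.*

For fixed $k$ and $m$, the quantities $\kappa$ and $\tau_m$ depend only on the list length. When all lists have the same length, this base learner simply minimizes $L_m$.

**PROOF.** Fix the $N+1$ queries and apply Lemma 3 to each held-out query. Let $B$ be the set of indices for which (i) fails, and let $u_i$ be the function given by (ii), applied to rankings of query $i$. Then

$$\sum_ie_i\le(1+3\eta)\sum_{i\in B}\bar u_i+\sum_i\tau_m(z_i).$$

Apply Lemma 2 with $\lambda=\eta$, $\beta=\eta/11$ and $q=(s+2)^2=O(\ln^2(2/\varepsilon))$. By Lemma 1, $u_i(h_T)$ is at most the loss $\kappa L_m$ of $h_T$ on $z_i$. Also $(1+3\eta)(1+\eta)^2\le1+\varepsilon$. Taking expectations and using (5) completes the proof. □

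#### 4.2.4 Other Gains and Discounts

In this subsection only, let the gains and discounts be arbitrary nonnegative nonincreasing sequences with $Z>0$. They may depend on the query. Put $w_j=G_jD_j/Z$, and assume that $w_j=0$ for $j>k$. This includes the common convention that cuts off the *discount* at rank $k$. The weighted essential loss of [5] is

$$W(\sigma)=\sum_{j\le k}w_j\,\mathbf 1[c_j(\sigma)>0].$$

It can be computed from the top-k label and the weights, and Lemma 1 gives $W\le w_1L_k$.

**THEOREM 3.** *For every base learner, distribution and $\varepsilon\in(0,1]$, the Copeland order satisfies, with an absolute constant $C$,*

$$\mathbb E\,\mathcal E(\rho)\le(4+\varepsilon)\operatorname{Tr}(W)+\frac{C\,d\ln(2/\varepsilon)}{\varepsilon(N+1)}.$$

**PROOF.** Let $r_j$ be the rank of $j$ in $\rho$, and put $w_{n+1}=0$. We have $G_jD_{r_j}\ge Zw_{\max\{j,r_j\}}$. Summation by parts gives

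$$\mathcal E(\rho)\le\sum_{t=1}^n(w_t-w_{t+1})\,\#\{j\le t:r_j>t\}.$$

Let $U$ be the set of documents $j$ beaten by some $l>j$, and let $U_t=U\cap\{1,\dots,t\}$. Every $l>t$ has at least $t-|U_t|$ defeats. A document $j\notin U$ with $j\le t-|U_t|$ has at most $j-1$ defeats. It therefore precedes every $l>t$, and so $r_j\le t$. The count above is thus at most $2|U_t|$, which gives $\mathcal E(\rho)\le2\sum_{j\in U}w_j$.

For each held-out query $i$, choose a document $j_i$ according to that query's weights, independently of $T$. Let $B$ contain the indices $i$ for which $j_i$ is beaten by some $l_i>j_i$. Then $\sum_ie_i\le2\,\mathbb E|B|$.

For $i\in B$, let $u_i$ indicate that $l_i$ is ranked above $j_i$. Then $\bar u_i\ge1/2$, so $|B|\le2\sum_{i\in B}\bar u_i$. For each choice of the $j_i$, apply Lemma 2 with $q=1$, $\beta=1/2$ and $\lambda=\varepsilon/12$. The average of $\mathbf 1[i\in B]\,u_i(f)$ over $j_i$ is at most $W(f;z_i)$. Since $4(1+\lambda)^2\le4+\varepsilon$, the result follows from (5). □

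#### 4.2.5 Top-m versus Full-Order Ground-Truth

We return to the measure of Section 4.1. A distribution is *noiseless* if some $f^*\in\mathcal F$ produces all its ground-truth rankings. Let $\mathcal R_m$ be the minimax expected test error over noiseless distributions, among all learners that see $N$ top-m labeled queries. Learners may be randomized and may output arbitrary rankings. The symbol $\asymp$ hides only absolute constants.

**THEOREM 4.**

*(1) Let $\mathcal F$ be any class with $d\ge2$, and allow all list lengths. Then*

$$\mathcal R_k\asymp\mathcal R_\infty\asymp\min\{1,d/N\}.$$

*(2) Let $\mathcal F$ be the linear functions on $\mathbb R^d$ with $d\ge3$, and fix any list length $n\ge2$. Then, for every depth $m\ge1$,*

$$\mathcal R_m\asymp\min\{1,d/N\}+\tau_m,\qquad\text{and}\qquad\mathcal R_m\ge\tau_m/2 .$$

**PROOF.** *Upper bounds.* Let the base learner return a function that agrees with all its labels, and output $\rho$. Let $B$ be the set of held-out queries with an upset. For $i\in B$, let $u_i$ indicate that one fixed upset of query $i$ is misordered. Then $\bar u_i\ge1/2$, and $u_i(h_T)=0$ whenever $i\in T$. Lemma 2 with $\lambda=q=1$ and $\beta=1/2$ gives $|B|\le40d\ln110<190d$. By (5), the test error is at most $190d/(N+1)+\mathbb E\tau_m$.

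*The term $d/N$.* We use the classical construction of [7]. Suppose there are $b\ge2$ lists whose best two documents can be ordered by $\mathcal F$ in all $2^b$ ways, with all other positions fixed.

For part (1), take $b=d$ shattered pairs $(x,x')$, each presented in the input order $x',x$. For part (2), let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis and take $b=d-1$. The $i$-th list is $\mathbf e_i,-\mathbf e_i,-3\mathbf e_0,\dots,-n\mathbf e_0$, and the weight vectors are $(1,\pm1,\dots,\pm1)$.

Choose the $b$ orders uniformly at random. Give probability $\pi=1/\max\{2N,b\}$ to each of $b-1$ lists, and the remaining probability to the last list. Each of these $b-1$ lists is absent from the training data with probability at least $1/2$. In that event its order is uniform given the data, even with full-order labels. Its best two documents then have equal expected gains, so by rearrangement every ranking has expected error at least $\kappa/2$. Hence $\mathcal R_\infty\ge(b-1)\pi/44$, which has order $\min\{1,d/N\}$.

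*The term $\tau_m$.* We may assume $n\ge m+2$, since otherwise $\tau_m=0$. Use a single list. Its first $m$ documents are $(m+2-j)\mathbf e_0$ for $j\le m$. The other $n-m$ are equally spaced on the unit circle in the plane of $\mathbf e_1,\mathbf e_2$. The weight vector is $\mathbf e_0+\mathbf v$, with $\mathbf v$ uniform on that circle.

The top-m label does not depend on $\mathbf v$. By symmetry, all documents on the circle have the same expected gain. Let $\bar D$ be the mean of $D_{m+1},\dots,D_n$. By rearrangement, every ranking has expected error at least

$$\Delta=\frac1Z\sum_{j>m}G_j(D_j-\bar D).$$

With $j'=n+m+1-j$, we have

$$2\Delta-\tau_m=\frac1{2Z}\sum_{j>m}(G_j+G_{j'})(D_j+D_{j'}-2\bar D).$$

Both $G$ and $D$ are convex sequences. At the cutoff, this follows for $G$ from $G_{k-1}-G_k=G_k+1$. So $G_j+G_{j'}$ and $D_j+D_{j'}$ are both nondecreasing functions of $|j-j'|$. Chebyshev's sum inequality gives $2\Delta\ge\tau_m$. Taking the larger of the two lower bounds finishes the proof. □

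### 4.3 Results Analysis

**(1) The main theorem contains the earlier one.** Take $\mathcal F=\{f\}$, $m=k$ and a distribution on a single query. Then $d=0$, and Algorithm 1 returns the ranking of $f$. Letting $\varepsilon\to0$ in Theorem 2 gives (1) with $\kappa$ in place of $G_1/Z$. The improvement factor is

$$\frac{G_1}{(G_1-G_2)\,\delta_1}=\frac{2-2^{2-n}}{1-1/\log_23}.$$

It exceeds 5 for $n\ge5$ and tends to about $5.42$. By Theorem 1, no aggregation rule that reproduces a unanimous bag admits a coefficient below $\kappa$. The other two terms are necessary for every learner, because the linear examples in Theorem 4 have infimum loss zero.

**(2) Loss minimization alone does not suffice.** We adapt an example of Daniely et al. [6]. Take $2N$ equally likely disjoint lists, ranked by an injective function $f_0$. In each list, assign a separate non-top document to every set $A\subseteq\{1,\dots,2N\}$. Let $f_A$ raise the document assigned to $A$ to the top of each list $i\in A$, and leave all other scores unchanged.

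On any pair of documents, at most one $f_A$ disagrees with $f_0$, so $d=1$. If $A$ is the set of unseen lists, then $f_A$ has the same training scores as $f_0$. Its hinge loss is zero if $f_0$ has gaps of at least one. Yet by (3) its test error is at least $\kappa/2$, however large $N$ is. So an inequality such as (1) cannot by itself give a test guarantee that is uniform in the list length.

**(3) Fewer than k labels are often sufficient.** Let $N\ge2d$. By (2) and Theorem 4, depth $\min\{k,\lceil\log_2(N/d)\rceil\}$ attains the noiseless full-order rate.

On long lists this depth is essentially necessary. If $m<k$ and $n\ge(k+2)^2$, then $D_{n+m+1-j}\le D_j/2$ for $m<j\le k$. It follows that

$$2^{-m-3}D_{m+1}\le\tau_m\le2^{1-m}D_{m+1}.$$

For linear functions, the depth needed to match the full-order rate up to a constant factor is therefore $\min\{k,(1+o(1))\log_2(N/d)\}$ as $N/d\to\infty$.

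## 5. CONCLUSION

We have sharpened and extended the theorem of Lan et al. on the sufficiency of top-k ground-truth.

(1) For a single query, the optimal constant is $\kappa$. It is the same for all four losses, and the same for top-k and full-order labels.

(2) For unseen queries, the inequality holds under arbitrary noise, at the cost of a factor $1+\varepsilon$ and an additive $O_\varepsilon(d/N)$. Without noise, top-k and full-order labels have the same minimax rate for every class with $d\ge2$.

Two questions remain. The optimal constant is proved for the measure of [10] with $k\ge3$, and we do not know the best constant in Theorem 3. Also, our results are statistical: the bag ranges over all subsamples, and we have not studied how few subsamples preserve Theorem 2.

## 6. REFERENCES

[1] K. Järvelin and J. Kekäläinen. Cumulated gain-based evaluation of IR techniques. *ACM Transactions on Information Systems*, 20(4), 2002.

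[2] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72, 2008.

[3] L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

[4] S. Chaudhuri and A. Tewari. Perceptron-like algorithms for online learning to rank. arXiv:1508.00842, 2015.

[5] W. Chen, T.-Y. Liu, Y. Lan, Z.-M. Ma, and H. Li. Ranking measures and loss functions in learning to rank. In *NIPS*, 2009.

[6] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. In *COLT*, 2011.

[7] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

[8] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[9] R. Jagerman, Z. Qin, X. Wang, M. Bendersky, and M. Najork. On optimizing top-K metrics for neural ranking models. In *SIGIR*, 2022.

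[10] Y. Lan, S. Niu, J. Guo, and X. Cheng. Is top-k sufficient for ranking? In *CIKM*, pages 1261–1270, 2013.

[11] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[12] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[13] S. Niu, J. Guo, Y. Lan, and X. Cheng. Top-k learning to rank: Labeling, ranking and evaluation. In *SIGIR*, 2012.

[14] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

[15] A. Tewari and S. Chaudhuri. Generalization error bounds for learning to rank: Does the length of document lists matter? In *ICML*, 2015.

[16] X. Wang, C. Li, N. Golbandi, M. Bendersky, and M. Najork. The LambdaLoss framework for ranking metric optimization. In *CIKM*, 2018.

[17] F. Xia, T.-Y. Liu, and H. Li. Statistical consistency of top-k ranking. In *NIPS*, 2009.
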